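# The Exact Price of Single-Step Data in Policy-Constrained Batch Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch Reinforcement Learning (RL) commonly fits a value function to isolated transitions while holding the new policy close to the one that collected them. We determine what this closeness buys when the value class contains the true Q-function and nothing else is assumed of it. Suppose that, from every state, the likelihood ratio of the whole remaining episode has second moment at most $C>1$. At horizon $H$, the minimax sample complexity of evaluating the policy to inverse-polynomial accuracy is then $S(C)^{H+o(H)}$, where $S(C)=\frac{(C-1)C^{1/(C-1)}}{e\log C}>1$. We also obtain the exact exponent at every exponentially small accuracy. Exponential hardness persists when the behavior policy is known and each episode contains a single binary decision, a case that complete episodes solve by importance sampling. For a known behavior policy, $C=1+\kappa\le2$, and logged fragments of $k$ steps, the exponent has order $\kappa^2H/k$. Before that many samples arrive, the best attainable error stalls at order $\kappa$.

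## 1 Introduction

An agent that learns from a fixed dataset cannot try a policy before deploying it. It must rely on estimated values, and the errors in these estimates can grow each time they are used as regression targets. The standard protection is to constrain the policy to stay near the behavior policy $\pi_b$.

The CDC algorithm of Fakoor et al. [1] is a clear instance of this design. It regularizes the critic, penalizes a KL divergence between the policies, and never estimates $\pi_b$. Its authors emphasize that single-step transitions are its only input, which matters when privacy rules forbid sharing episodes. Their reliability theorem bounds the possible loss by the square root of the divergence. It leaves a basic question open: *can isolated transitions tell us whether a nearby policy is actually better?*

Existing lower bounds [3, 4] do not settle this, because they constrain only the state-action marginals of the two policies. We impose a much stronger constraint, on the law of the entire episode. With complete episodes and known propensities, importance sampling then suffices. We show that cutting the episodes into pieces has an exponential cost, and we compute it.

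- **The exact exponent.** With single-step data and unknown $\pi_b$, the sample complexity grows as $S(C)^{H}$, where $S$ is Specht's constant from the reverse inequality between arithmetic and geometric means. Theorem 2 gives the full trade-off with accuracy.
- **One decision suffices.** Exponentially many samples are needed even if $\pi_b$ is known, each episode has at most one decision, and every episode's likelihood ratio lies in $[0.99,1.01]$. Theorems 1 and 3 identify the fragment length at which the problem becomes polynomial. Corollary 2 extends the hardness to policy optimization.
- **What polynomial data can do.** A realizable critic gives evaluation error *linear* in the KL penalty of [1], with no coverage assumption. This dependence is optimal.

## 2 Background

Consider a Markov Decision Process (MDP) with steps $t=0,\dots,H-1$ and rewards in $[-1,1]$. Episodes begin at a fixed state $s_0$ with a single action $a_0$, so the first transition plays the role of an initial distribution. A policy $\pi$ has action values $Q^\pi_t$ and return $J(\pi)=Q_0^\pi(s_0,a_0)$. We write $f(s,\pi)=\mathbb E_{a\sim\pi(\cdot|s)}f(s,a)$. Unmarked expectations are under $\pi_b$, and $c$ denotes a positive universal constant that may change between occurrences.

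**Critic.** The learner is given $\pi$ and a finite class $\mathcal F$ of sequences $f=(f_0,\dots,f_{H-1})$ with $|f_t|\le1$. We set $f_H=0$ and assume only that $Q^\pi\in\mathcal F$.

**Data.** For each $t$, the learner receives $n$ *fragments*
$$(s_t,a_t,r_t,\dots,s_{t+k}),$$
truncated at time $H$. Each comes from an independent episode of $\pi_b$. Single-step data is the case $k=1$.

**Trust region.** Let $\rho_t=\pi_t(a_t|s_t)/\pi_{b,t}(a_t|s_t)$. We say that $\pi$ is *$C$-close* if it is absolutely continuous with respect to $\pi_b$ and
$$\mathbb E\Big[\prod_{i=t}^{H-1}\rho_i^2\,\Big|\,s_t=s\Big]\le C=1+\kappa\qquad\text{for all }t,s. \tag{1}$$
Thus $\kappa$ bounds the $\chi^2$-divergence between the two laws of the remaining episode. Given complete episodes and $\pi_b$, importance sampling [5] attains error $\varepsilon$ from $O(CH^2/\varepsilon^2)$ episodes.

### 2.1 Splicing-Inflated Error

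The intuition for our results is as follows. In a large state space, no state is seen in two fragments. A learner must therefore join fragments at states that merely look alike to $\mathcal F$. The resulting paths are spliced from many episodes.

Condition (1) gives each real episode one budget for deviating from $\pi_b$. A spliced path can jump from an episode that has spent its budget to one that has not, and so deviate again and again. The net gain from one splice turns out to be of order $\kappa^2$, and a path contains about $H/k$ splices.

## 3 Methods

We first describe an estimator that limits the damage from splicing. We then show that its exponential rate cannot be improved.

### 3.1 Q-Value Constraint

Let $m=\lceil H/k\rceil$ and $t_j=\min(jk,H)$. For a fragment running from $t=t_j$ to $t'=t_{j+1}$, define
$$\mathrm{TD}_j(f)=\Big(\prod_{i=t+1}^{t'-1}\rho_i\Big)\Big(f_t(s_t,a_t)-\sum_{i=t}^{t'-1}r_i-f_{t'}(s_{t'},\pi)\Big).$$
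When $k=1$ the product is empty, so $\pi_b$ is not needed.

The residual of $Q^\pi$ has conditional mean zero given $(s_t,a_t)$. We require the residual of a candidate to be nearly orthogonal to powers of its differences from the other candidates. For $p\ge2$, the test functions are
$$\psi_u=|u|^{p-1}\operatorname{sgn}u,\qquad u\in\mathcal U_j(f)=\{(f_{t_j}-g_{t_j})/2:g\in\mathcal F\}\cup\{1\}.$$

### 3.2 Policy Constraint

Under (1), Bellman backups are nonexpansive in an $L^p$ norm with an unknown weight in $[1/C,1]$. The tests above use the unweighted data distribution. The mismatch costs a factor
$$K_p=\max_{0\le\varphi\le1}\big(\varphi+(1-\varphi)C\big)\big(\varphi+(1-\varphi)C^{-1/(p-1)}\big)^{p-1}$$
per fragment. Let $\mathrm{kl}(v,\varphi)$ be the Bernoulli KL divergence, and put
$$\Phi(\varphi,v)=\log\big(\varphi+(1-\varphi)C\big)-(1-v)\log C.$$

**Lemma 1.** *Every random variable $\omega\in[1/C,1]$ satisfies $\mathbb E\omega\,(\mathbb E\omega^{-1/(p-1)})^{p-1}\le K_p$. Moreover,*
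$$K_2=1+\frac{\kappa^2}{4(1+\kappa)},\qquad K_p\downarrow S(C)=\frac{(C-1)C^{1/(C-1)}}{e\log C}=\max_\varphi e^{\Phi(\varphi,\varphi)}.$$
*For every $\alpha>0$,*
$$\inf_{p\ge2}\{\log K_p+p\alpha\}=2\alpha+\sup_{\substack{0<\varphi\le v<1\\ \mathrm{kl}(v,\varphi)<\alpha}}\{\Phi(\varphi,v)-\mathrm{kl}(v,\varphi)\}. \tag{2}$$

We also use two averaged measures of closeness:
$$\mathrm{KL}(\pi)=\sum_t\mathbb E\,\mathrm{KL}\big(\pi_{b,t}(\cdot|s_t),\pi_t(\cdot|s_t)\big),\qquad D(\pi)=\sum_t\mathbb E D_t(s_t),$$
where $D_t(s)=\int(\sqrt{\pi_t(a|s)}-\sqrt{\pi_{b,t}(a|s)})^2\,da$. The first is the policy penalty of [1], summed over steps.

### 3.3 Algorithm and Guarantees

> **Algorithm 1.** Input: $p\ge2$ and a failure probability $\delta$.
>
> 1. Set $L=\log(2H|\mathcal F|/\delta)$. On the fragments starting at $t_j$, let $\widehat{\mathbb E}_j$ be the sample mean and $\mathrm{MoM}_j$ the median of $\lceil24L\rceil$ group means.
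> 2. Choose $\hat f\in\mathcal F$ minimizing
> $$\mathrm{score}(f)=\max_{j<m}\ \max_{u\in\mathcal U_j(f)}\frac{|\mathrm{MoM}_j[\psi_u\mathrm{TD}_j(f)]|}{(\widehat{\mathbb E}_j|u|^p+L/n)^{1/2}}.$$
> 3. Return $\hat J(\pi)=\hat f_0(s_0,a_0)$. If there are fewer samples than groups, return $0$.

**Theorem 1.** *Each of the following holds with probability at least $1-\delta$.*

*(a) If $\pi$ is $C$-close, then*
$$|\hat J(\pi)-J(\pi)|\le c\,CH\Big(\frac{K_p^{\lceil H/k\rceil}L}{n}\Big)^{1/p}.$$

*(b) For $k=1$, $p=2$ and any $\pi$,*
$$|\hat J(\pi)-J(\pi)|\le24D(\pi)+cH\sqrt{L/n}.$$
*Here $D(\pi)\le\mathrm{KL}(\pi)$ always, and $D(\pi)\le C^2-1$ if $\pi$ is $C$-close.*

The proof is in Appendix A.2. Part (b) gives a guarantee for an objective of the form used in [1], with a universal penalty weight.

**Corollary 1.** *Let $\Pi$ be finite, with $Q^\pi\in\mathcal F$ and $|\log\pi_t(a|s)|\le L_0$ for every $\pi\in\Pi$. Run Algorithm 1 with $k=1$, $p=2$ and failure probability $\delta/(2|\Pi|)$. Let $\hat\pi$ maximize $\hat J(\pi)+24\sum_t\widehat{\mathbb E}_t\log\pi_t(a_t|s_t)$. With probability at least $1-\delta$,*
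$$J(\hat\pi)\ge\max_{\pi\in\Pi}\{J(\pi)-48\,\mathrm{KL}(\pi)\}-cH(1+L_0)\sqrt{\frac{\log(2H|\mathcal F||\Pi|/\delta)}{n}}.$$

Our main result is that part (a) has the optimal exponent. Fix any bound of at least two on $|\mathcal F|$. Let $n^*(H,C,\varepsilon)$ be the least $n$ for which some estimator, using single-step data and not given $\pi_b$, is $\varepsilon$-accurate with probability $2/3$ on every $C$-close instance.

**Theorem 2.** *Fix $C>1$. If $\varepsilon_H\to0$ and $H^{-1}\log(1/\varepsilon_H)\to\alpha\in[0,\infty)$, then*
$$\lim_{H\to\infty}\frac{\log n^*(H,C,\varepsilon_H)}{H}=\inf_{p\ge2}\{\log K_p+p\alpha\}.$$
*In particular, $n^*=S(C)^{H+o(H)}$ when $\alpha=0$.*

Appendix A.4 contains the proof. For scale, $S(2)\approx1.06$, and $\log S(1+\kappa)\sim\kappa^2/8$ as $\kappa\to0$. The next theorem, proved in Appendix A.5, shows that neither knowledge of $\pi_b$ nor moderately long fragments removes the barrier.

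**Theorem 3.** *There is a universal $c>0$ with the following property. Let $0<\kappa\le1$ and*
$$1\le nk\le c\kappa\exp(c\kappa^2H/k).$$
*There is a family of instances sharing $\pi$, $\pi_b$ and a two-element class $\mathcal F$, such that:*

1. *Each episode visits at most one state with more than one action. There $\pi_b=(\frac12,\frac12)$ and $\pi=(\frac{1+\sqrt\kappa}2,\frac{1-\sqrt\kappa}2)$. In particular, $\pi$ is $(1+\kappa)$-close.*
2. *Every instance has $|J(\pi)-J(\pi_b)|\ge c\kappa$.*
3. *No algorithm finds the sign of $J(\pi)-J(\pi_b)$ with probability $2/3$ on every instance. The same holds for estimating $J(\pi)$ within $c\kappa$.*

**Corollary 2.** *There is a universal $c>0$ such that the following holds whenever $1\le nk\le c\exp(cH/k)$. Consider MDPs with at most two binary decisions per episode and uniform $\pi_b$. No algorithm, given a two-element class containing $Q^*$, returns a $c$-optimal policy with probability $2/3$ on all of them.*

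**Remark 1 (How long fragments must be).** Suppose $\pi_b$ is known and $\kappa\le1$. Since $K_2\le e^{\kappa^2/4}$, Theorems 1 and 3 give sample complexity $\exp(\Theta(\kappa^2H/k))$ at accuracy $c\kappa$, up to factors polynomial in $H/\kappa$. Polynomially many samples suffice exactly when $k=\Omega(\kappa^2H/\log(H/\kappa))$.

**Remark 2 (The error has a plateau).** For $n$ between a constant multiple of $H^2L/\kappa^2$ and the bound of Theorem 3, the minimax error is $\Theta(\kappa)$. When $\kappa\le1/2$, the hard instances have $\mathrm{KL}(\pi)\le-\frac12\log(1-\kappa)\le\kappa$. The linear dependence on $\mathrm{KL}(\pi)$ in Theorem 1(b) is therefore optimal.

## 4 Related Work

Xie and Jiang [2] learn from realizability alone by comparing pairs of candidates, under a coverage condition on the transition kernel. Foster et al. [3] show that ordinary concentrability is insufficient, using data that is not the full occupancy of a behavior policy. Liu et al. [6] prove further hardness under partial coverage.

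The closest work is by Jia et al. [4]. They relate evaluation to concentrability in an aggregated model and obtain exponential lower bounds at concentrability polynomial in $H$. They also transfer these bounds to complete episodes, so that episodes give no worst-case advantage under their assumptions. Our results show an exponential advantage inside an arbitrarily small trust region, and determine its exponent. Lemma 2 below adapts the aggregation reduction of [4] and the hidden-label device of [3]. The ladders to which we apply it are new, as is the matching analysis. Episodes were already known to help under linear realizability of all policies [7]. Another way to avoid Bellman completeness is to weight the regression by occupancy ratios [8], which our setting does not supply.

Algorithm 1 belongs to the family of residual tests [9] and pairwise tournaments [2, 10]. For $p=2$ it is close to the LSTD tournament of [10]. The quantity bounded in Lemma 1 is Muckenhoupt's $A_p$ characteristic [11], and its extreme cases are the classical constants of Kantorovich and Specht [12]. Trust-region bounds linear in a divergence appear in [13, 14]. Those use the advantages of the old policy and a worst-case divergence over states, whereas Theorem 1(b) uses realizability of $Q^\pi$ and an average over the data.

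## 5 Hard Instances

A *skeleton* is a reward-free MDP with countably many states in layers $0,\dots,m$, together with policies $\pi$ and $\pi_b$. In this section and in Appendices A.3–A.5, $m$ denotes its depth. Layer $0$ has one state and one action. Each layer is partitioned into *cells* of at most three states. The action set and $\pi$ are constant on each cell.

Write $\mu$ for the behavior occupancy and $P$ for the kernel. The *spliced chain* moves between cells according to
$$\bar P(x'|x,a)=\sum_{z\in x}\mu(z|x,a)P(x'|z,a),$$
with an arbitrary conditional law on null pairs. For a set $G$ of cells in layer $m$, let $d$ be the probability that the spliced chain reaches $G$ under $\pi$.

**Lemma 2.** *Let $0<\sigma\le\zeta\le1/4$. Suppose*
$$m\le(1-2\zeta)\lfloor(H-1)/k\rfloor,\qquad nk\,\mu(G)\sigma^2\le1/100.$$
*Then there are two finite families of horizon-$H$ instances, indexed by a sign and sharing $\pi$ and a two-element class $\mathcal F$, such that:*

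1. *$J(\pi)=\pm\sigma d'$ for some $d'\ge d/2$, and $|J(\pi_b)|\le\sigma\mu(G)$.*
2. *The decisions in an episode are those of an initial segment of a skeleton episode. If $\pi_b$ is constant on cells, all instances share it.*
3. *Every test of the sign errs with probability at least $3/8$ on some instance.*

It remains to build skeletons in which $d$ is much larger than $\mu(G)$. We use *ladders* whose cells mix *fresh* states, which have a decision ahead of them, with *used* states, which do not. Fresh states climb and used states do not.

In each ladder we prescribe the behavior probability of every state. Any prescribed mass not delivered by the ladder comes from a *reservoir*. This is a one-action state in each layer, beginning with the initial state, that forms its own cell. The prescription is feasible whenever the total mass drawn from the reservoir is at most one. Moves that leave the ladder enter an absorbing sink.

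## 6 Discussion

Under realizability alone, a trust region of radius $\kappa$ permits evaluation from single transitions to accuracy of order $\kappa$. Going further takes exponentially many transitions, whatever value regularizer is used. Retaining longer fragments, together with their propensities, divides the exponent by their length.

These are worst-case statements, and extra structure such as Bellman completeness can avoid them. Algorithm 1 enumerates pairs of candidates, so it establishes statistical limits and is not meant as a practical method. For known $\pi_b$ we have determined the exponent only up to a constant factor, and only for $C\le2$.

# Appendix

## A Proofs and Additional Theory

### A.1 Proof of Lemma 1

The product $\mathbb E\omega\,(\mathbb E\omega^{-1/(p-1)})^{p-1}$ is invariant under scaling, so take $\omega\in[1,C]$. Replace $\omega$ by the variable on $\{1,C\}$ with the same mean. By convexity, the second factor does not decrease. This proves the inequality.

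For $p=2$, the maximum defining $K_p$ is at $\varphi=1/2$. As $p$ increases, the second factor is a power mean that decreases, uniformly in $\varphi$, to $C^{-(1-\varphi)}$. The limiting product is maximized at $1-\varphi=1/\log C-1/(C-1)\in(0,1)$, where it equals $S(C)$. Strict concavity of the logarithm gives $S(C)>1$.

The Gibbs variational formula gives $\log K_p=\max_{\varphi,v}\{\Phi-(p-1)\mathrm{kl}\}$. With $\lambda=p-2$, the left side of (2) is
$$2\alpha+\inf_{\lambda\ge0}\max_{\varphi,v}\{\Phi-\mathrm{kl}+\lambda(\alpha-\mathrm{kl})\}.$$
The function $\Phi$ is concave, $\mathrm{kl}$ is jointly convex, and $\mathrm{kl}(\frac12,\frac12)=0<\alpha$. By Lagrange duality, the display equals $2\alpha+\max_{\mathrm{kl}\le\alpha}(\Phi-\mathrm{kl})$.

A maximizer has $v\ge\varphi$, since otherwise replacing $v$ by $\varphi$ improves it. Moving it slightly toward $(\frac12,\frac12)$ gives the strict inequalities in (2). By concavity, the loss is arbitrarily small. ∎

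### A.2 Proof of Theorem 1 and Corollary 1

Put $\tau=(L/n)^{1/p}$. We may assume that $n/L$ exceeds a large constant, since the error is always at most $2$.

**Concentration.** Let $\Lambda=\sqrt C(k+2)$ in part (a) and $\Lambda=3$ in part (b). Products of likelihood ratios form a martingale, so (1) also bounds the second moments of partial products. Hence $\mathbb E[\mathrm{TD}_j(f)^2\mid s_{t_j},a_{t_j}]\le\Lambda^2$. Since $|u|\le1$ and $2p-2\ge p$,
$$\mathbb E[\psi_u^2\mathrm{TD}_j(f)^2]\le\Lambda^2\|u\|_p^p.$$

For i.i.d. variables with standard deviation $s$, the median of $\lceil8\log(1/\delta')\rceil$ group means has error at most $cs\sqrt{\log(1/\delta')/n}$ with probability $1-\delta'$ [15]. Apply this with $\delta'=e^{-3L}$, and apply Bernstein's inequality to $|u|^p$. A union bound shows that, with probability $1-\delta$, for all $f,j,u$:

- the error of $\mathrm{MoM}_j[\psi_u\mathrm{TD}_j(f)]$ is at most $c\Lambda\|u\|_p^{p/2}\tau^{p/2}$;
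- $\widehat{\mathbb E}_j|u|^p+\tau^p$ and $\|u\|_p^p+\tau^p$ are within a universal factor of each other.

On this event, $\mathrm{score}(\hat f)\le\mathrm{score}(Q^\pi)\le c\Lambda\tau^{p/2}$. Therefore
$$|\mathbb E[\psi_u\mathrm{TD}_j(\hat f)]|\le c\Lambda\tau^{p/2}\big(\|u\|_p^p+\tau^p\big)^{1/2}\qquad\text{for }u\in\mathcal U_j(\hat f). \tag{3}$$

Let $u_j=(\hat f_{t_j}-Q^\pi_{t_j})/2$, so that $u_m=0$ and $u_j\in\mathcal U_j(\hat f)$ for $j<m$. Let $v_j$ be the conditional expectation of $u_{j+1}$ under $\pi$, given $(s_{t_j},a_{t_j})$. The Bellman equation gives
$$\mathbb E[\mathrm{TD}_j(\hat f)\mid s_{t_j},a_{t_j}]=2(u_j-v_j).$$

**Part (a).** Set $p'=p/(p-1)$, and define
$$h_j=\mathbb E\Big[\prod_{i>t_j}\rho_i^{p'}\,\Big|\,s_{t_j},a_{t_j}\Big],\qquad\omega_j=h_j^{1-p},\qquad e_j=\big(\mathbb E\,\omega_j|u_j|^p\big)^{1/p}.$$
Jensen's inequality gives $h_j\ge1$. Applied under $\pi$, it also gives $h_j\le C^{p'-1}$. Thus $\omega_j\in[1/C,1]$.

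For $j<m-1$, let $W=\prod_{t_j<i\le t_{j+1}}\rho_i$. Conditionally on $(s_{t_j},a_{t_j})$, we have $v_j=\mathbb E[Wu_{j+1}]$ and $h_j=\mathbb E[W^{p'}h_{j+1}]$. Hölder's inequality yields $|v_j|^p\le h_j^{p-1}\mathbb E[\omega_{j+1}|u_{j+1}|^p]$. Averaging gives
$$\big(\mathbb E\,\omega_j|v_j|^p\big)^{1/p}\le e_{j+1}. \tag{4}$$
This also holds for $j=m-1$, with $e_m=0$.

If $\|u_j\|_p\le\tau$, then $e_j\le\tau$. Otherwise, let $\nu$ be the behavior law reweighted by $|u_j|^p/\|u_j\|_p^p$. By (3), Hölder's inequality and (4),
$$\begin{aligned}
\|u_j\|_p^p&\le\mathbb E[\psi_{u_j}v_j]+c\Lambda\tau\|u_j\|_p^{p-1}\\
&\le\|u_j\|_p^{p-1}\big((\mathbb E_\nu h_j)^{1/p'}e_{j+1}+c\Lambda\tau\big).
\end{aligned}$$
Now $e_j=\|u_j\|_p(\mathbb E_\nu\omega_j)^{1/p}$ and $h_j=\omega_j^{-1/(p-1)}$. Applying Lemma 1 under $\nu$, we obtain in both cases
$$e_j\le K_p^{1/p}e_{j+1}+c\Lambda\tau.$$
Hence $e_0\le cm\Lambda K_p^{m/p}\tau$. The evaluation error is $2|u_0|\le2C^{1/p}e_0$, and $m(k+2)\le6H$. This proves (a).

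**Part (b).** View $u_t=u_t(s_t,a_t)$ as a process under $\pi_b$. Define
$$b_t=u_t(s_t,\pi)-u_t(s_t,\pi_b),\qquad\Sigma=\sum_{t=1}^{H}\mathbb E|b_t|,\qquad V=\sum_{t=0}^{H-1}\mathbb E(u_{t+1}-u_t)^2,$$
where $b_H=0$. For $\psi\in\{1,u_t\}$,
$$\mathbb E[\psi(u_t-u_{t+1})]=\tfrac12\mathbb E[\psi\mathrm{TD}_t(\hat f)]+\mathbb E[\psi b_{t+1}].$$
Sum over $t$ and use (3). The two choices of $\psi$ give
$$|u_0|\le\Sigma+cH\tau,\qquad\tfrac12(V+u_0^2)\le\Sigma+cH\tau. \tag{5}$$

Next, integrate the identity
$$\pi-\pi_b=(\sqrt\pi-\sqrt{\pi_b})^2+2\sqrt{\pi_b}(\sqrt\pi-\sqrt{\pi_b})$$
against $u_{t+1}(s_{t+1},\cdot)-u_t$, which is bounded by $2$. The left side gives $b_{t+1}$. Cauchy–Schwarz and (5) then yield
$$\Sigma\le2D+2\sqrt{DV}\le6D+V/4\le6D+\Sigma/2+cH\tau.$$
Thus $\Sigma\le12D+cH\tau$, and (5) proves the error bound.

Squared Hellinger distance is at most KL divergence, so $D\le\mathrm{KL}(\pi)$. For the other bound, let $g_t(s)\in[1,C]$ be the left side of (1), with $g_H=1$. Apply Hölder's inequality, conditionally on $s_t$, to
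$$\rho_t=(\sqrt{\rho_t})^{2/5}(\rho_t^2g_{t+1})^{2/5}(g_{t+1}^{-2})^{1/5}.$$
This gives $1\le(1-D_t/2)^2g_t^2\,\mathbb E[g_{t+1}^{-2}|s_t]$. Hence $\mathbb E[g_{t+1}^{-2}|s_t]\ge g_t^{-2}+D_t/C^2$. Summing over $t$ gives $D\le C^2-1$. ∎

**Proof of Corollary 1.** The sum $\sum_t\mathbb E\log\pi_t(a_t|s_t)$ equals $-\mathrm{KL}(\pi)$ plus a term independent of $\pi$. If that term is infinite, the claim is vacuous. Otherwise, by Hoeffding's inequality, $\hat\pi$ maximizes $\hat J-24\,\mathrm{KL}$ up to the stated statistical error. By part (b) and a union bound, this quantity lies between $J-48\,\mathrm{KL}$ and $J$ for all $\pi\in\Pi$, up to the same error. ∎

### A.3 Proof of Lemma 2

**Dynamics.** Let $N=\lfloor(H-1)/k\rfloor$. Call the times $0,k,\dots,(N-1)k$ *slots*. At all other times there is one action and the skeleton state does not change.

At a slot, an action $a$ is chosen at the current skeleton state $z$. With probability $1-\zeta$, the skeleton moves according to $P(\cdot|z,a)$. With probability $\zeta$, it *pauses*. A paused state records $a$ and has only one action. At the next slot it uses the recorded $a$ and tosses the same coin again. Thus no decision is repeated. States in layer $m$ are absorbing and have one action.

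The learner observes the time, the cell, any recorded action, and a label in $\{1,\dots,M\}$, where $6$ divides $M$. An instance is specified by a sign and a permutation $\xi$ of the labels. The residue of $\xi(\ell)$ modulo the size of the cell identifies the skeleton state with label $\ell$. At each step, the new label is uniform among those identifying the new skeleton state. This defines a fully observed MDP with property 2.

**Rewards.** Run the spliced chain under $\pi$ with the same pauses. Let $E_i(x,a)$ be $\sigma$ times its probability of ending in $G$, starting from $(x,a)$ at slot $i$. Then $E_N=\sigma\mathbf 1_G$ and, outside layer $m$,
$$E_i(x,a)=\zeta E_{i+1}(x,a)+(1-\zeta)(\bar PE_{i+1})(x,a).$$
Here a kernel acts on $E_{i+1}(\cdot,\pi)$.

A pause at $(z,a)$ in slot $i$ pays a reward in $\{-1,1\}$ with mean
$$\pm\frac{1-\zeta}{\zeta}\big[(\bar PE_{i+1})(x,a)-(PE_{i+1})(z,a)\big]. \tag{6}$$
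This is a valid mean because $\sigma\le\zeta$. At time $H-1$, states in $G$ pay a reward in $\{-1,1\}$ with mean $\pm\sigma$. All other rewards are zero.

Backward induction using (6) shows that $Q^\pi=\pm E_i$ at slot $i$. Between slots, $Q^\pi$ equals the state value at the next slot. After the last slot it equals $\pm\sigma\mathbf 1_G$. So $Q^\pi$ does not depend on labels, and one two-element class serves all instances.

By Markov's inequality, at most $2\zeta N$ of the coins call for a pause with probability at least $1/2$. Hence $J(\pi)=\pm\sigma d'$ with $d'\ge d/2$.

The coins are independent of the skeleton episode. Given a pause in cell $x$ with action $a$, the hidden state under $\pi_b$ therefore has law $\mu(\cdot|x,a)$. Under this law, (6) averages to zero. It follows that $|J(\pi_b)|\le\sigma\mu(G)$.

**Indistinguishability.** First erase the labels. A fragment contains at most one slot transition. By the preceding paragraph, any pause reward is a fair sign given the rest of the fragment. Only the final reward distinguishes the two families, and it occurs in $nk$ fragments. The KL divergence between the unlabelled datasets is thus at most
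$$nk\,\mu(G)\,\sigma\log\frac{1+\sigma}{1-\sigma}\le3nk\,\mu(G)\sigma^2\le0.03.$$
By Pinsker's inequality, their total variation distance is below $1/8$.

Now draw $\xi$ uniformly, and ignore the fixed label of $s_0$. Given the hidden data, the values $\xi(\ell)$ of the observed labels are independent of each other and of $\xi$. Each is uniform on at least $M/3$ values. They are all distinct with probability $1-O(n^2H^4/M)$. On that event, the labels form a uniform tuple of distinct elements, whatever the hidden data.

For large $M$, the two mixtures over $\xi$ are therefore within $1/4$ in total variation. Every test has average error at least $3/8$. ∎

### A.4 Proof of Theorem 2

Theorem 1(a) gives $n^*\le1+LK_p^H(cCH/\varepsilon_H)^p$ for every fixed $p$. This proves the upper bound.

**The ladder.** Choose $\varphi,v\in(0,1)$ and set
$$Z=\varphi+C(1-\varphi),\qquad A=\frac{\varphi}{vZ},\qquad B=\frac{C(1-\varphi)}{(1-v)Z}.$$
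These satisfy
$$\frac\varphi A+\frac{C(1-\varphi)}B=Z,\qquad\Gamma:=-\log(A^vB^{1-v})=\Phi(\varphi,v)+\mathrm{kl}(v,\varphi). \tag{7}$$
Assume $A\le1$ and $\Gamma>0$. The first identity then gives $B\ge1$.

For $0\le j<m$, layer $j+1$ has a cell $(j,x)$ for each integer $x\in[vj,j]$. Put $w=w_j(x)=c_0A^xB^{j-x}$. There are two actions, *go* and *quit*. Quitting leads to the sink, and $\pi$ always goes. Each cell contains three states:

| State | Prescribed mass | $\pi_b(\text{go})$ | Result of going |
|---|---|---|---|
| fresh | $\varphi w$ | $1$ | level $x+1$: fresh with probability $A$, otherwise deciding |
| deciding | $(1-A)\varphi w/A$ | $1/C$ | level $x$: used |
| used | $(1-\varphi)w/B$ | $1$ | level $x$: used |

An episode meets at most one deciding state. So $\pi$ is $C$-close, both here and in the instances of Lemma 2.

By (7), the mass that goes from the deciding and used states together is
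$$\frac{(1-A)\varphi w}{AC}+\frac{(1-\varphi)w}{B}=(1-\varphi)w. \tag{8}$$
Since $w_{j+1}(x+1)=Aw_j(x)$ and $w_{j+1}(x)=Bw_j(x)$, each state receives exactly its prescribed mass whenever its source cell is on the ladder. The reservoir supplies the other states.

Each cell has total mass between $w$ and $Cw$. Also $w\le c_0e^{-j\Gamma}$, because $A\le B$ and $x\ge vj$. The choice
$$c_0=\Big(C\sum_{j\ge0}(j+1)e^{-j\Gamma}\Big)^{-1}$$
therefore makes the prescription feasible for every $m$.

Let $G$ consist of all ladder cells in the last layer. By (8), the spliced chain under $\pi$ climbs with probability $\varphi$ at each step. Let $X_j$ be the partial sums of i.i.d. Bernoulli($\varphi$) variables. Then
$$\mu(G)\le Cm\,e^{-(m-1)\Gamma},\qquad d\ge c_0\Pr(X_j\ge vj\text{ for all }j<m). \tag{9}$$

Take $m=\lfloor(1-2\zeta)(H-1)\rfloor$ and $\sigma=4\varepsilon_H/d$. An $\varepsilon_H$-accurate estimate reveals the sign in Lemma 2. Consequently,
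$$n^*\ge\frac{d^2}{1600\,\mu(G)\,\varepsilon_H^2}\qquad\text{whenever }\varepsilon_H\le\zeta d/4. \tag{10}$$

**The case $\alpha=0$.** Choose $\varphi$ with $\Phi(\varphi,\varphi)=\log S(C)$, and choose $v$ slightly below $\varphi$. Then $A\le1$ and $\Gamma>0$ by continuity.

The walk $X_j-vj$ has positive drift, so it stays nonnegative forever with positive probability. Thus $d$ is bounded below independently of $H$, and (10) applies for large $H$. It gives $\liminf H^{-1}\log n^*\ge(1-2\zeta)\Gamma$. Let $\zeta\downarrow0$ and $v\uparrow\varphi$ to obtain $\log S(C)$.

**The case $\alpha>0$.** Take a pair from the supremum in (2). That supremum is at least $\log S(C)>0$, so we may assume $\Phi-\mathrm{kl}>0$. Then $\Gamma>0$, and $v\ge\varphi$ gives $A\le1$.

Any finite sequence with nonnegative sum has a cyclic shift whose partial sums are all nonnegative. By exchangeability and Stirling's formula, the probability in (9) is therefore at least
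$$m^{-1}\Pr\big(X_{m-1}\ge v(m-1)\big)=e^{-m\,\mathrm{kl}(v,\varphi)-o(m)}.$$
Since $\mathrm{kl}<\alpha$, (10) applies for large $H$ and gives
$$\liminf_{H\to\infty}H^{-1}\log n^*\ge2\alpha+(1-2\zeta)(\Phi-\mathrm{kl}).$$
Let $\zeta\downarrow0$ and apply (2). ∎

### A.5 Proof of Theorem 3 and Corollary 2

Set
$$R=\lceil5/\sqrt\kappa\rceil,\quad\beta=R^{-2},\quad\theta=e^{-\beta},\quad q=1-\theta,\quad U=\cosh(1/R).$$
Then $\kappa/36\le\beta\le1/25$, $0.98\beta\le q\le\beta$, and $1\le U\le1+0.51\beta$.

Take $\sigma=\zeta=1/4$ and $m=\lfloor\frac12\lfloor(H-1)/k\rfloor\rfloor$. If the constant $c$ in the theorem is small enough, its hypothesis implies $m\ge H/(4k)$ and
$$e^{-\beta^2m/20}\le\frac{\beta}{400\,nk}. \tag{11}$$
In particular, $m\ge1/\beta\ge25$.

**The ladder.** Each of the layers $1,\dots,m$ has the following states at every level $x\ge1$.

| State | Prescribed mass | Next state |
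|---|---|---|
| fresh | $c_0\theta^{x+1}$ | level $x+1$: fresh with probability $\theta$, otherwise deciding |
| deciding | $c_0q\theta^x$ | level $x\pm R$ under action $\pm$: used |
| used | $c_0U\theta^x$ | level $x-1$: used |

The fresh and used states at a level form one *mixed* cell and have one action. Each deciding state is its own cell, with the policies given in the theorem. This ensures property 1, and $\pi_b$ is constant on cells.

If levels ranged over $\mathbb Z$, these masses would be stationary under $\pi_b$. For fresh and deciding states this is immediate. For used states it follows from
$$U\theta^{x+1}+\tfrac q2(\theta^{x-R}+\theta^{x+R})=U\theta^x.$$

The reservoir must fill the first layer, which takes mass at most $3c_0/\beta$. In each later layer it must replace the flow from levels $x\le0$, which is at most $c_0(\theta+qRe^{1/R}/2)\le2c_0$. Hence $c_0=1/(5m)$ is feasible.

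Let $G$ consist of the cells in layer $m$ above level $x^*=\beta m/20$. Summing their masses gives
$$\mu(G)\le e^{-\beta^2m/20}. \tag{12}$$

**The spliced chain.** Observe this chain under $\pi$ at its successive visits to mixed cells. Until it reaches the sink or the last layer, its level is a random walk. Each increment takes at most two layers, and has the law
$$Y=\begin{cases}
-1&\text{with probability }U/(\theta+U),\\
1&\text{with probability }\theta^2/(\theta+U),\\
1\pm R&\text{with probability }\theta q(1\pm\sqrt\kappa)/(2(\theta+U)).
\end{cases}$$
Using $\sqrt\kappa\sinh(1/R)\ge5\beta$, we obtain
$$\begin{aligned}
(\theta+U)(\mathbb E\theta^Y-1)&\le q\big[(\theta^{-1}-\theta)+(U-1)(\theta^2+\theta^{-1})-5\beta\theta^2\big]\\
&\le q\beta\,(2.01+1.02-4.6).
\end{aligned}$$
Therefore $\mathbb E\theta^Y\le1-\beta^2/2$.

Start the unrestricted walk $(x_i)$ at level $1$. Then $\theta^{x_i}$ is a nonnegative supermartingale. Its maximal inequality gives
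$$\Pr(x_i\le0\text{ for some }i)\le\theta.$$
Applying the same inequality from step $\lfloor m/4\rfloor\ge m/5$ gives
$$\Pr\big(x_i\le x^*\text{ for some }i\ge\lfloor m/4\rfloor\big)\le e^{\beta x^*-\beta^2m/10}=e^{-\beta^2m/20}.$$

The reservoir releases the spliced chain into the mixed cell at level $1$, in one of the layers $2,\dots,\lfloor m/2\rfloor$, with probability at least $(\lfloor m/2\rfloor-1)c_0\theta^2\ge1/20$. There is then time for at least $\lfloor m/4\rfloor$ increments. An unfinished last increment only raises the level. By (11),
$$d\ge\tfrac1{20}\big(q-e^{-\beta^2m/20}\big)\ge\beta/50.$$

By (11) and (12), Lemma 2 applies. It gives $|J(\pi)|\ge\beta/400$ and $|J(\pi_b)|\le\beta/1600$. Both $J(\pi)$ and $J(\pi)-J(\pi_b)$ carry the hidden sign. Since $\beta\ge\kappa/36$, properties 2 and 3 follow. ∎

**Proof of Corollary 2.** Use the instances above with $\kappa=1$, horizon $H-2$ and $3n$ fragments. Now $\pi$ always chooses $+$.

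Halve all rewards, and subtract $1/2$ whenever action $-$ is chosen. This halves $Q^\pi$, leaving it bounded by $1/8$, and then subtracts $1/2$ at action $-$. The policy $\pi$ is greedy for its own values under either sign. It is therefore optimal, and a two-element class contains $Q^*$.

Prepend a start state and one uniformly logged decision between entering this MDP and stopping with reward zero. The optimal value of entering is $\pm c_1$, where $c_1$ is at least a positive universal constant. The new data can be simulated from the old data without knowing the instance.

Any policy with suboptimality below $c_1/2$ enters with probability above $1/2$ exactly when the sign is positive. Finding such a policy with probability $2/3$ would contradict Lemma 2. ∎
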